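# Extreme Eigenvalues and False Alarms of Smoothed Spectrum Sensing beyond the Tracy–Widom Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvalue based detectors stack $L$ consecutive outputs of $M$ receivers and take their thresholds from the theory of Wishart matrices, although the $N$ stacked vectors overlap. We determine the effect of this overlap for complex white Gaussian noise, when $M\to\infty$, $y=ML/N$ has a limit in $(0,1)$, and $L=M^{a+o(1)}$ with $a>1/2$. The largest and smallest eigenvalues of the sample covariance matrix are then
$$(1\pm\sqrt y)^2\Big(1\pm(1+o(1))\frac{\sqrt y}{M}\log\frac{L}{\sqrt M}\Big)$$
in probability, and we find the exact exponents of their outer tails on this scale. The correction is larger than the Tracy–Widom scale by a power of $M$. For $a>1$ we also prove that the largest eigenvalue has Gumbel fluctuations of order $1/M$. As a consequence, the Wishart thresholds of the two detectors of Zeng and Liang have probability of false alarm tending to one for every $a>1/2$, and we obtain the sharp first-order correction to both thresholds.

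## 1 Introduction

A blind spectrum sensor must choose its threshold from the distribution of its statistic under noise alone. Zeng and Liang [1] introduced two such sensors, maximum-minimum eigenvalue (MME) detection and energy with minimum eigenvalue (EME) detection. Both use the sample covariance matrix of overlapping windows of $L$ samples. The thresholds in [1] treat this matrix as a Wishart matrix, whose extreme eigenvalues obey the Tracy–Widom law [2, 3]. The analysis of the eigenvalue ratio in [4] also concerns Wishart matrices. The last open problem of [1] asks how the correlation between windows changes the eigenvalue distribution.

To first order it changes nothing when there are many receivers. Loubaton [5] proved that the eigenvalues stay near the Marchenko–Pastur support when $L\le M^{2-\epsilon}$. The general inequalities of Bandeira, Boedihardjo and van Handel [6] cover every polynomial $L$ and bound the distance to the support by $M^{-1/4+o(1)}$. A single receiver behaves differently [7, 8, 9]. None of these results reaches the scale on which a threshold is set. For matrices with independent entries and a banded or power-law variance profile, departures from the Tracy–Widom law were established by Sodin [10] and by Liu and Zou [11]. Here the variances are all equal, but a typical noise sample occurs $L$ times.

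In this paper we answer the question of [1] for complex Gaussian noise, when $ML$ is proportional to $N$ and $L=M^{a+o(1)}$ with $a>1/2$. A number of eigenvalues that grows as a power of $M$ leaves the support at each edge. We count them on the logarithmic scale and locate the outermost ones. For $a>1$ the largest eigenvalue is asymptotically Gumbel.

The proof starts from an exact expansion in maps carrying integer flows. Several of its ingredients come from earlier work. The passage from maps to Chebyshev polynomials follows [3, 11, 12]. That diagrams of high order are governed by a variational problem is Lipatov's principle [13]; here the optimizer is the Benjamin–Ono solitary wave [14]. Our second moment argument adapts Hu's proof that even convex functions of a Gaussian vector are positively correlated [15].

Section 2 fixes the model, and Section 3 states the results and derives the thresholds. Section 4 contains the proofs. Section 5 lists what remains open, and Section 6 concludes. Sums over cubic maps are evaluated in Appendix A, and a subband decomposition is proved in Appendix B.

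We write $\dagger$ for the conjugate transpose, $T_k$ for the Chebyshev polynomial with $T_k(\cosh\omega)=\cosh k\omega$, and $\Phi$ for the standard normal distribution function. The letter $K$ denotes constants independent of $M$, which may change from line to line.

## 2 System Model and Background

Only noise is present. The samples $x_i(t)$, $1\le i\le M$, are independent circular complex Gaussian variables of variance one. Let $n=ML$ and define the $n\times N$ matrix $\mathbf Y$ and the sample covariance matrix $\mathbf R$ by
$$\mathbf Y_{(i,l),t}=x_i(t-l),\quad 0\le l<L,\quad 0\le t<N,\qquad \mathbf R=\frac1N\mathbf Y\mathbf Y^\dagger .$$
The extreme eigenvalues of $\mathbf R$ are $\lambda_{max}$ and $\lambda_{min}$. Put
$$y=\frac nN,\qquad \lambda_\pm=(1\pm\sqrt y)^2,\qquad \ell=\frac{L}{\sqrt M}.$$
We assume throughout that
$$M\to\infty,\qquad y\to y_0\in(0,1),\qquad \frac{\log L}{\log M}\to a\in\Big(\frac12,\infty\Big). \tag{1}$$
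In particular, $M^{o(1)}$ and $\ell^{o(1)}$ have the same meaning.

Let $\bar T$ be the average of $|x_i(t)|^2$ over the $M$ receivers and $N$ sampling times. MME declares a signal when $\lambda_{max}/\lambda_{min}>\gamma_1$, and EME does so when $\bar T/\lambda_{min}>\gamma_2$. For a fixed target probability of false alarm, the thresholds in equations (29) and (34) of [1], and their analogues for complex noise, satisfy
$$\gamma_1=\frac{\lambda_+}{\lambda_-}\big(1+O(N^{-2/3})\big),\qquad \gamma_2=\frac1{\lambda_-}\big(1+O((MN)^{-1/2})\big). \tag{2}$$

We shall use three known facts about Gaussian measures.

**(G1)** [16] If a set has standard Gaussian measure at least $1/2$, its $t$-neighbourhood has measure at least $1-e^{-t^2/2}$.

**(G2)** [17] If $S$ is the almost surely finite supremum of countably many centered jointly Gaussian variables, then $s\mapsto\Phi^{-1}(P(S\le s))$ is concave.

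**(G3)** [18] Under a centered Gaussian measure, the probability of an intersection of symmetric convex sets is at least the product of their probabilities.

## 3 Extreme Eigenvalues and Detection Thresholds

### 3.1 The main results

For $\alpha>0$, let $\mathcal N_+(\alpha)$ count the eigenvalues of $\mathbf R$ above $\lambda_+(1+\alpha\sqrt y\,M^{-1}\log\ell)$. Let $\mathcal N_-(\alpha)$ count those below $\lambda_-(1-\alpha\sqrt y\,M^{-1}\log\ell)$.

**Theorem 1.** Assume (1). For each sign and each fixed $\alpha>0$,
$$\mathrm E\,\mathcal N_\pm(\alpha)=\ell^{1-\alpha+o(1)}. \tag{3}$$
The probability $P(\mathcal N_\pm(\alpha)\ge1)$ tends to one if $\alpha<1$, and equals $\ell^{1-\alpha+o(1)}$ if $\alpha\ge1$. In particular, in probability,
$$\frac{M}{\sqrt y\log\ell}\Big(\frac{\lambda_{max}}{\lambda_+}-1\Big)\to1,\qquad \frac{M}{\sqrt y\log\ell}\Big(1-\frac{\lambda_{min}}{\lambda_-}\Big)\to1. \tag{4}$$

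**Theorem 2.** Assume (1) with $a>1$. There are deterministic numbers $b_M=(1+o(1))\log\ell$ such that, for every real $t$,
$$P\Big(\lambda_{max}\le\lambda_+\Big(1+\frac{\sqrt y}{M}(b_M+t)\Big)\Big)\to\exp(-e^{-t}). \tag{5}$$

### 3.2 Probability of false alarm and threshold

Let $P_{fa}$ denote the probability of false alarm.

**Corollary 1.** Assume (1). With the thresholds (2), $P_{fa}\to1$ for both MME and EME. With the thresholds
$$\gamma_1=\frac{\lambda_+}{\lambda_-}\Big(1+\frac{2\alpha\sqrt y}{M}\log\frac L{\sqrt M}\Big),\qquad \gamma_2=\frac1{\lambda_-}\Big(1+\frac{\alpha\sqrt y}{M}\log\frac L{\sqrt M}\Big), \tag{6}$$
both detectors have $P_{fa}\to0$ for fixed $\alpha>1$, and $P_{fa}\to1$ for fixed $\alpha<1$.

*Proof.* By (1), both $N^{-2/3}$ and $(MN)^{-1/2}$ are $o(1/M)$. The variable $\bar T$ has mean one and variance $1/(MN)$. The claims now follow from (4). ∎

**Remark:** The thresholds (6) do not involve the noise power, so the detectors remain blind. The bound on the variance of $\bar T$ also shows that (5) holds for the blind statistic $\lambda_{max}/\bar T$.

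## 4 Theoretical Analysis

Fix one of the two signs and put
$$\mathbf X=\pm\frac{\mathbf R-(1+y)\mathbf I}{2\sqrt y},\qquad g=n^{-1/2}\pm N^{-1/2},\qquad w=\sqrt M .$$
The edge $\lambda_\pm$ corresponds to the point $1$ for $\mathbf X$, and $g^2L=\lambda_\pm/M$. Let $\nu$ be the image of the Marchenko–Pastur law of ratio $y$ under this change of variable. In the variable $\theta$, where $x=\cos\theta$, its density is at most $K\sin^2\theta$.

### 4.1 An exact expansion

A *map* is a connected graph with a cyclic order of the half-edges at each vertex. Every sum over maps runs over isomorphism classes with the weight $1/|\mathrm{Aut}|$, which we do not display. A *flow* $\varphi$ is an antisymmetric integer function on oriented edges whose outgoing values add up to zero at each vertex. Let $\Delta_v$ be the maximum minus the minimum of the partial sums of these values around $v$. Then
$$\max_{e\ni v}|\varphi_e|\le\Delta_v\le\sum_{e\ni v}|\varphi_e| .$$

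Let $m\in\{1,2\}$ and let $\sigma$ be a permutation with cycles of lengths $k_1,\dots,k_m$. We have
$$\prod_j\mathrm{Tr}(\mathbf Y\mathbf Y^\dagger)^{k_j}=\sum_{i,l,t}\prod_s x_{i_s}(t_s-l_s)\,\overline{x_{i_{\sigma s}}(t_s-l_{\sigma s})}.$$
In Wick's formula, pair the $s$-th factor with the $\pi(s)$-th conjugate factor. This imposes $i_s=i_{\sigma\pi s}$ and
$$t_{\pi s}-t_s=l_{\sigma\pi s}-l_s=:\varphi_s .$$
Regard each $s$ as an edge, the cycles of $\sigma\pi$ as black vertices, and the cycles of $\pi$ as white vertices. The faces have lengths $2k_j$, and $\varphi$ is a flow when edges are oriented from black to white. Given $\varphi$, a black vertex has $n\chi_v$ labellings and a white vertex has $N\chi_v$, where
$$\chi_v=(1-\Delta_v/L)_+\ \text{(black)},\qquad \chi_v=(1-\Delta_v/N)_+\ \text{(white)}.$$
Hence the mean ($m=1$) or covariance ($m=2$) of the variables $\mathrm{Tr}(\mathbf Y\mathbf Y^\dagger)^{k_j}/k_j$ equals
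$$\sum_{\text{maps}}n^{\#\text{black}}N^{\#\text{white}}\sum_\varphi\prod_v\chi_v, \tag{7}$$
summed over bicoloured maps with labelled faces of lengths $2k_j$. The zero flow gives exactly the Wishart formula. Only flows with all $|\varphi_e|<L$ contribute, and we keep this restriction in the expansions below.

**Removing trees.** The trees in (7) carry no flow and give the Marchenko–Pastur moments. Any other map is a *core*, with all degrees at least two, with trees attached in its corners. These trees carry no flow and do not change $\Delta_v$.

With weight $z$ per edge, the generating functions of a black and a white corner satisfy $C_\bullet=(1-zNC_\circ)^{-1}$ and $C_\circ=(1-znC_\bullet)^{-1}$. Set $q=\pm\sqrt{nN}\,zC_\bullet C_\circ$. Then $C_\circ=1\pm\sqrt y\,q$, $C_\bullet=1\pm q/\sqrt y$, and, as formal series,
$$-\log(\mathbf I-z\mathbf Y\mathbf Y^\dagger)=\log(C_\bullet C_\circ)\mathbf I+\sum_{j\ge1}\frac{q^j}{j}\,2T_j(\mathbf X). \tag{8}$$
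A face of length $2k$ has $k$ corners of each colour. The maps other than trees therefore have the generating function
$$\mathcal A_m(q)=\sum_{\text{cores}}\prod_{j=1}^m(\pm q_j)^{k_j}\prod_{\text{black}}n^{1-\frac{\deg v}2}\prod_{\text{white}}N^{1-\frac{\deg v}2}\sum_\varphi\prod_v\chi_v .$$
For a real polynomial $F$, write $F(\cosh\omega)=\sum_{j\in\mathbb Z}c_je^{j\omega}$. Let $\langle F,\mathcal A\rangle$ be obtained from a series $\mathcal A$ by replacing each power $q_i^{\,j}$ with $jc_j$. By (7) and (8),
$$\mathrm E\,\mathrm{Tr}F(\mathbf X)=n\int F\,d\nu+\langle F,\mathcal A_1\rangle,\qquad \mathrm{Var}\,\mathrm{Tr}F(\mathbf X)=\langle F,\mathcal A_2\rangle. \tag{9}$$

**The Hessian.** Regard the noise as a real standard Gaussian vector $x$, and let $x_\rho$ be a copy with correlation $\rho$. For a function $\mathbf H(x)$ with values in symmetric matrices, put
$$\|\mathbf H\|_*^2=\int_0^1(1-\rho)\,\mathrm E\,\mathrm{Tr}\big(\mathbf H(x)\mathbf H(x_\rho)\big)\,d\rho .$$
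The Hermite expansion shows that this is a Hilbert norm. Since $\int_0^1(1-\rho)\rho^{j-2}d\rho=1/(j(j-1))$, it also shows that an even function has variance equal to the squared norm of its Hessian. The trace of a product of two positive semidefinite matrices is nonnegative, so
$$0\preceq\mathbf H\preceq\mathbf H'\ \text{ pointwise}\quad\Longrightarrow\quad\|\mathbf H\|_*\le\|\mathbf H'\|_* . \tag{10}$$

The Hessian of $\mathrm{Tr}F(\mathbf X)$ is $\mathbf A_F+\mathbf B_F$. In a direction $\dot x$, with induced first-order changes $\dot{\mathbf Y}$ and $\dot{\mathbf X}$, the two quadratic forms are
$$\mathbf A_F[\dot x]=\frac{d^2}{dt^2}\mathrm{Tr}F(\mathbf X+t\dot{\mathbf X})\Big|_{t=0},\qquad \mathbf B_F[\dot x]=\pm\frac{\mathrm{Tr}\big(F'(\mathbf X)\dot{\mathbf Y}\dot{\mathbf Y}^\dagger\big)}{\sqrt{nN}} .$$
Both are linear in $F$. If $F''\ge0$ then $\mathbf A_F\succeq0$, and if $F'\ge0$ then $\pm\mathbf B_F\succeq0$.

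The norm of $\mathbf B_F$ has an expansion as well. For an independent standard Gaussian $\dot x$, we have $2\,\mathrm{Tr}(\mathbf B\mathbf B')=\mathrm{Cov}(\mathbf B[\dot x],\mathbf B'[\dot x])$. For a power of $\mathbf Y\mathbf Y^\dagger$, the form $\mathbf B_F[\dot x]/2$ is the sum over all ways to replace one factor by $\dot{\mathbf Y}\dot{\mathbf Y}^\dagger$. Pairing the dotted variables across the two traces creates a white vertex of degree two. Thus
$$\|\mathbf B_F\|_*^2=2\int_0^1(1-\rho)\langle F,\mathcal A_{2,\rho}\rangle\,d\rho, \tag{11}$$
where $\mathcal A_{2,\rho}$ is $\mathcal A_2$ with three changes:

- One white vertex of degree two between the two faces is marked.
- Each edge between the two faces, except the two at the mark, has an extra factor $\rho$.
- The series is divided by $C_\circ(q_1)C_\circ(q_2)$, because the mark carries no trees.

The last divisor has modulus at least $(1-\sqrt y)^2$ when $|q_1|,|q_2|\le1$.

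### 4.2 Moments at the edge

A cubic map $\Gamma$ with $V$ vertices has $3V/2$ edges, and its flows form a lattice of rank $b=V/2+1$. Given functions $c_e$ on $\mathbb R$, define
$$J_\delta(\Gamma)=\delta^b\sum_{\text{all flows}}\prod_ec_e(\delta\varphi_e),$$
and let $J_0(\Gamma)$ be the corresponding integral over real flows. A loop contributes a separate factor $\delta\sum_jc_e(\delta j)$. We write $J'_\delta$ for $J_\delta$ with these factors replaced by one.

**Lemma 1.** (a) If each $c_e$ is a positive mixture of the functions $e^{-t|\xi|}$, $t>0$, then $J_0\le J_\delta\le J_{j\delta}$ for all integers $j\ge1$. The same holds for $J'$.

(b) For every $\epsilon>0$ there are $\eta,\delta_0,K>0$ such that, for $c_e(\xi)=(1+|\xi|)^{-1}+\eta(1+|\xi|)^{-3/4}$, all $\delta\le\delta_0$ and all $V$,
$$\sum_{\Gamma}J_\delta'(\Gamma)\le K\big((2+\epsilon)V/e\big)^{V/2}.$$

(c) For every $\epsilon\in(0,1)$ there is $t_0>0$ such that, for $c_e(\xi)=\int_{t_0}^{1/t_0}e^{-t(1+|\xi|)}dt$ and all large $V\equiv2\pmod4$,
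$$\sum_{\Gamma\text{ with one face}}J_0(\Gamma)\ge\big((2-\epsilon)V/e\big)^{V/2}.$$

The sums run over cubic maps with $V$ vertices. The proof is in Appendix A.

Call a sequence of real polynomials $F$ *localized* if, for every $r$,
$$|F(\cos\theta)|\le K_r(1+w|\theta|)^{-r},\qquad|\theta|\le\pi .$$
If $F$ is localized, so are $T_kF$ and $M\int_{-1}^xF$. For an example, take an even smooth probability density $\psi_0$ supported in $[-1,1]$ and set
$$\Psi(\cosh\omega)=\Big(\frac1w\sum_j\psi_0(j/w)e^{j\omega}\Big)^2=\sum_j\psi(j)e^{j\omega},$$
where $\psi(t)=w^{-2}\sum_j\psi_0(j/w)\psi_0((t-j)/w)$. The polynomial $\Psi$ is localized and nonnegative on $\mathbb R$, and $\Psi(1)\to1$. The function $\psi\ge0$ is supported in $[-2w,2w]$, has integral $1+o(1)$, and satisfies $|\psi^{(r)}|\le K_rw^{-1-r}$.

**Proposition 1.** Fix $\tau>0$ and let $k=(\tau+o(1))\sqrt{M\log\ell/\lambda_\pm}$ be an integer. If $F$ is localized and has degree at most $k$, then
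$$|\mathrm E\,\mathrm{Tr}F(\mathbf X)|\le\ell^{1+\tau^2/4+o(1)}, \tag{12}$$
$$\mathrm{Var}\,\mathrm{Tr}F(\mathbf X)+\|\mathbf B_F\|_*^2\le\ell^{1+\tau^2+o(1)}. \tag{13}$$
Moreover,
$$\mathrm E\,\mathrm{Tr}(2T_k\Psi)(\mathbf X)\ge\ell^{1+\tau^2/4-o(1)}. \tag{14}$$

*Proof. Step 1: trees and cycles.* Localization gives $n\int|F|\,d\nu\le Knw^{-3}=K\ell$ and $|c_j|\le K/w$.

A core that is a cycle of length $2j$ has two faces and weight at most $j^{-1}(1+2L/j)$. Cycles therefore contribute at most
$$K\sum_{j\le k}\frac{j^2}{w^2}\cdot\frac{1+2L/j}{j}=\ell^{1+o(1)}$$
to the variance. The same bound holds in (11). There the $j$ choices of the mark are offset by $\int_0^1(1-\rho)\rho^{2j-2}d\rho\le j^{-2}$. Division by $C_\circ$ replaces $jc_j$ with $\sum_{i\ge0}(\mp\sqrt y)^i(j+i)c_{j+i}$, which is still $O(j/w)$.

*Step 2: a contour integral.* Group the other cores by the even number $V=\sum_v(\deg v-2)\ge2$. Let $\mathcal A^V$ denote the corresponding part of $\mathcal A_1$, $\mathcal A_2$ or $\mathcal A_{2,\rho}$. Only cores with at most $mk$ edges matter, so $V\le2mk$. Put
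$$\mu=\frac V{mk}\in[1/k,2],\qquad \omega_j=\mu+\mathrm i\theta_j,\qquad H(\omega)=\frac d{d\omega}F(\cosh\omega).$$
Then
$$\langle F,\mathcal A^V\rangle=\int_{[-\pi,\pi]^m}\mathcal A^V(e^{-\omega_1},\dots,e^{-\omega_m})\prod_jH(\omega_j)\frac{d\theta_j}{2\pi}. \tag{15}$$
Apply the maximum principle in the unit disc to the polynomial $q^kF((q+q^{-1})/2)(1+w(1-q))^r$. It gives
$$|F(\cosh\omega)|\le K_re^{k\,\mathrm{Re}\,\omega}(1+w|\mathrm{Im}\,\omega|)^{-r},\qquad \mathrm{Re}\,\omega\ge0,\ |\mathrm{Im}\,\omega|\le\pi. \tag{16}$$
By Cauchy's estimate, $H(\omega_j)$ obeys the same bound with an extra factor $k$. Hence $\int|H|\,d\theta\le M^{o(1)}e^{k\mu}$, and the range $|\theta|>1/10$ contributes $O(M^{-r}e^{k\mu})$ for every $r$.

*Step 3: summing the lengths.* Erase the vertices of degree two and forget the colours. The result is the *kernel*, whose edges stand for paths in the core. Fix a kernel and a flow, and put $p_e=|\varphi_e|/L<1$. The erased vertices on $e$ have weights $\beta_\bullet=1-p_e$ and $\beta_\circ=1-p_eL/N$.

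Each edge of the path has weight $\zeta=\pm e^{-\omega_e}$, where $\omega_e=(\omega_i+\omega_j)/2$ if $e$ borders the faces $i$ and $j$. In $\mathcal A_{2,\rho}$ we add $-\log\rho$ to $\omega_e$ when $i\ne j$. Summing over the length of an unmarked path gives a matrix indexed by the colours of its ends, with black first:
$$\mathbf G_e=\frac1{1-\zeta^2\beta_\bullet\beta_\circ}\begin{pmatrix}\zeta^2\beta_\circ&\zeta\\ \zeta&\zeta^2\beta_\bullet\end{pmatrix}.$$
Its entries always have modulus at most $K/(2\mu+p_e)$. If all $|\theta_j|\le1/10$, then
$$\mathbf G_e=\frac1{2\omega_e+p_e}\begin{pmatrix}1&\pm1\\ \pm1&1\end{pmatrix}+O(1). \tag{17}$$
Indeed, for $|\omega_e|>1/2$ both sides are bounded. Otherwise the denominator has modulus of order $|\omega_e|+p_e$. It equals $2\omega_e+p_e+O((|\omega_e|+p_e)^2)$, because $L/N\le1/M\le|\omega_e|$. The entries of the two numerator matrices differ by $O(|\omega_e|+p_e)$.

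For the path carrying the mark, the sum over lengths and positions of the mark is $O((\mu+1-\rho)^{-2})$.

*Step 4: summing the colours.* Suppose that all $|\theta_j|\le1/10$. At each vertex of degree three, write $\chi_v$ as $1$ minus three terms, one for each incident half-edge $e$, the term of $e$ lying in $[0,p_e]$. Expand the product using this and (17).

Call an edge *defective* if it carries the mark, or receives the remainder in (17), or receives one of these vertex terms. There are boundedly many ways to be defective. An unmarked defective edge contributes $O(1)$, since $p_e\le|2\omega_e+p_e|$.

The matrix in (17) has rank one. So at a vertex of degree three with no defective edge, the two colours sum to exactly $n^{-1/2}\pm N^{-1/2}=g$. At any other vertex we bound the sum by $(Kg)^{\deg v-2}$.

Next we split the vertices of degree above three. Among the outgoing flows at such a vertex, some two cyclically adjacent ones have nonpositive product, so their sum has modulus below $L$. Move these two to a new vertex, joined to the old one by a new defective edge, and repeat. This gives a cubic map with $V$ vertices, the same faces, and a flow with all $|\varphi_e|<L$. Contracting the new edges undoes the operation, so it is injective once a root half-edge is fixed and the new edges are recorded. Rooting costs a factor at most $3V$.

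Each factor $K$ can now be charged to a neighbouring defective edge. Summing over the set of defective edges yields
$$|\mathcal A^V|\le3Vg^V\sum_{\Gamma\text{ cubic, }m\text{ faces}}\ \sum_{\varphi}\prod_e\Big(\frac1{2\mu+p_e}+K\Big). \tag{18}$$
For $\mathcal A_{2,\rho}$ there is an extra factor $KV(\mu+1-\rho)^{-2}$, whose integral against $(1-\rho)d\rho$ is at most $KV\log M$. For arbitrary $\theta_j$, taking absolute values throughout gives the same bounds multiplied by $K^V$.

*Step 5: the upper bounds.* Let $\delta=1/(2\mu L)\le k/L$, which tends to zero, and let $\xi=\delta\varphi_e$. Since $|\xi|\le1/(2\mu)$,
$$\frac1{2\mu+p_e}+K\le\frac1{2\mu}\Big(\frac1{1+|\xi|}+\frac{K'\mu^{1/4}}{(1+|\xi|)^{3/4}}\Big), \tag{19}$$
where $K'/K$ is an absolute constant.

A loop in a cubic map bounds a face by itself. There is thus no loop if $m=1$, and at most one if $m=2$. Because $|\varphi_e|<L$, its rescaled factor is at most $K\log M$. We use (19) on the other edges and apply Lemma 1(b). The rescaling produces the factor
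$$g^V(2\mu)^{-3V/2}\delta^{-b}=2\mu L\,(u/V^2)^{V/2},\qquad u:=\frac{m^2k^2\lambda_\pm}{4M}=\Big(\frac{m^2\tau^2}4+o(1)\Big)\log\ell .$$
Also $e^{mk\mu}=e^V$ and $\mu L\le V\ell$. So, for every $V$, the contribution to (9) or (11) is at most
$$\ell^{1+o(1)}V^3(Ku/V)^{V/2}. \tag{20}$$
Let $V_0=K_0\log M$ with $K_0$ large. The terms $V>V_0$ then add up to at most $\ell^{1+o(1)}$. The sum of (20) over all $V$ is $M^{O(1)}$, so by Step 2 the range where some $|\theta_j|>1/10$ is negligible.

For $V\le V_0$ we have $\mu^{1/4}\le M^{-1/8+o(1)}$. On the remaining range, Lemma 1(b) therefore gives, for every $\epsilon>0$, the sharper bound
$$\ell^{1+o(1)}\big((2+\epsilon)eu/V\big)^{V/2}\le\ell^{1+o(1)}e^{(1+\epsilon/2)u}. \tag{21}$$
This proves (12) and (13).

*Step 6: the lower bound.* Let $m=1$ and $F=2T_k\Psi$. The previous steps apply with the degree bound $k+\lceil2w\rceil=(1+o(1))k$. The terms with no defective edge form
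$$\mathcal M^V(\omega)=g^V\sum_{\Gamma\text{ cubic, one face}}\ \sum_\varphi\prod_e\frac1{2\omega+p_e}.$$
The other terms are at most $M^{-1/10}$ times the right side of (18) with $K$ replaced by $KM^{1/10}$. Since $1/10<1/8$, the bound (21) survives this replacement. These terms thus contribute at most $M^{-1/10}\ell^{1+\tau^2/4+o(1)}$.

Only positive frequencies of $H$ matter in (15). We may therefore replace $H$ by
$$\sum_jj\psi(j-k)e^{j\omega}=\sum_jH_0(\omega+2\pi\mathrm ij),\qquad H_0(\omega)=\int t\,\psi(t-k)e^{t\omega}dt,$$
where the equality is Poisson summation. Integration by parts shows that $H_0$ obeys the bound of Step 2 for all real $\theta$. Up to a negligible error, the contribution of $\mathcal M^V$, $V\le V_0$, is then $I_V=(2\pi)^{-1}\int_{\mathbb R}H_0\mathcal M^Vd\theta$.

Write $(2\omega+p_e)^{-1}=\frac12\int_0^\infty e^{-t_e(\omega+p_e/2)}dt_e$ and $|t|=\sum_et_e$. Fourier inversion gives
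$$I_V=\frac{g^V}{2^{3V/2}}\sum_\Gamma\int|t|\,\psi(|t|-k)\sum_\varphi\prod_ee^{-t_e|\varphi_e|/(2L)}\,dt\ \ge0 .$$
It suffices to bound one $I_V$ from below. Choose $V\equiv2\pmod4$ nearest to $2u$, take $t_0$ from Lemma 1(c), and restrict the integral to the cone where all $t_e\ge t_0^2|t|/(2V)$. This cone contains the cube $[t_0,1/t_0]^{3V/2}$.

On the support of the integrand we now have $\min t_e\ge M^{1/2-o(1)}$. The flows with some $|\varphi_e|\ge L$ would add at most $e^{-\min t_e/4}(KL)^{3V/2}=o(1)$, whereas the zero flow gives one. By Lemma 1(a), the flow sum is therefore at least $\frac12(2L)^bJ_0(\Gamma;t)$, where $J_0(\Gamma;t)$ is formed with $c_e(\xi)=e^{-t_e|\xi|}$.

The function $J_0(\Gamma;t)$ is homogeneous of degree $-b$. The image of $\sum_\Gamma J_0(\Gamma;t)\,dt$ on the cone under $t\mapsto|t|$ thus has density $Z|t|^{V-2}/(V-2)!$ for some constant $Z$. Integrating against $e^{-|t|}$ and using Lemma 1(c) gives $Z\ge((2-\epsilon)V/e)^{V/2}$. Consequently
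$$I_V\ge(1+o(1))\,L\Big(\frac{g\sqrt L}2\Big)^V\frac{(k-2w)^{V-1}}{(V-2)!}\,Z\ge\ell^{1-o(1)}e^u(1-\epsilon/2)^u .$$
As $\epsilon$ is arbitrary, (14) follows. ∎

### 4.3 Proof of Theorem 1

Write the eigenvalues of $\mathbf X$ above one as $\cosh\mu_i$, with $\mu_i>0$, and put $s_i=\mu_i\sqrt{M/(\lambda_\pm\log\ell)}$. The corresponding eigenvalue of $\mathbf R$ is at distance $2\sqrt y(\cosh\mu_i-1)$ from the edge. Thus $\mathcal N_\pm(\alpha)$ counts the $s_i$ above $\sqrt\alpha+o(1)$. With $k$ as in Proposition 1, we have $e^{k\mu_i}=\ell^{(\tau+o(1))s_i}$.

**The mean count.** Take $k$ even and set $f=2(T_k+1)\Psi$. This polynomial is localized and nonnegative on $\mathbb R$, and $f(\cosh\mu)\ge e^{k\mu}/2$. Hence (12) gives the upper bound in
$$\mathrm E\sum_i\ell^{\tau s_i}=\ell^{1+\tau^2/4+o(1)},\qquad\tau>0. \tag{22}$$

For the lower bound, split the trace in (14) into three parts.

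- Eigenvalues in $[-1,1]$ contribute at most $2\,\mathrm{Tr}\Psi(\mathbf X)$. Its mean is at most $\ell^{1+o(1)}$, by (12) with arbitrarily small $\tau$.
- By (16), an eigenvalue $-\cosh\mu$ contributes $O(M^{-r}e^{(k+2w)\mu})$ for every $r$. The upper bound in (22) for the opposite sign makes their total mean $o(1)$.
- An eigenvalue $\cosh\mu_i$ contributes at most $Ke^{(k+2w)\mu_i}$.

The third part must account for (14), which proves (22).

Fix $s>\epsilon>0$. Markov's inequality and (22) with $\tau=2s$ give $\mathrm E\,\#\{s_i>s\}\le\ell^{1-s^2+o(1)}$. Using $\tau=2s\pm2\epsilon$ in the same way gives
$$\mathrm E\sum_{|s_i-s|>\epsilon}\ell^{2ss_i}\le\ell^{1+s^2-\epsilon^2+o(1)} .$$
This is negligible in (22) at $\tau=2s$. Therefore $\mathrm E\,\#\{s_i\ge s-\epsilon\}\ge\ell^{1-s^2-2s\epsilon-o(1)}$, and (3) follows.

**The second moment.** Let $x_1$ be the point that corresponds, for $\mathbf X$, to the level in the definition of $\mathcal N_\pm(\alpha)$. Choose a smooth convex function $G_0$ that vanishes exactly on $(-\infty,0]$ and has $G_0',G_0''\le1$. Put $G(x)=G_0(M(x-x_1))$. Then $\mathrm{Tr}\,G(\mathbf X)>0$ exactly when $\mathcal N_\pm(\alpha)\ge1$. Applying (3) at levels slightly above $\alpha$ gives
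$$\mathrm E\,\mathrm{Tr}\,G(\mathbf X)\ge\ell^{1-\alpha-o(1)} .$$

The function $G$ is not a polynomial, but its derivatives are dominated by those of polynomials. Take $\tau=\sqrt\alpha$, so that $f\ge f_*:=\ell^{\alpha-o(1)}$ on $[x_1,\infty)$. Define the localized polynomials $F_1=M\int_{-1}^xf$ and $F_2=M\int_{-1}^xF_1$. On all of $\mathbb R$,
$$0\le f_*G'\le F_1',\qquad0\le f_*G''\le F_2'' .$$
By (10) and the triangle inequality,
$$\begin{aligned}f_*\sqrt{\mathrm{Var}\,\mathrm{Tr}\,G(\mathbf X)}&\le f_*\|\mathbf A_G\|_*+f_*\|\mathbf B_G\|_*\le\|\mathbf A_{F_2}\|_*+\|\mathbf B_{F_1}\|_*\\&\le\sqrt{\mathrm{Var}\,\mathrm{Tr}F_2(\mathbf X)}+\|\mathbf B_{F_2}\|_*+\|\mathbf B_{F_1}\|_* .\end{aligned}$$
So (13) gives $\mathrm{Var}\,\mathrm{Tr}\,G(\mathbf X)\le\ell^{1-\alpha+o(1)}$. The Cauchy–Schwarz inequality now yields
$$P(\mathcal N_\pm(\alpha)\ge1)\ge\frac{(\mathrm E\,\mathrm{Tr}\,G(\mathbf X))^2}{\mathrm E(\mathrm{Tr}\,G(\mathbf X))^2}\ge\frac1{1+\ell^{\alpha-1+o(1)}} .$$
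Together with $P(\mathcal N_\pm\ge1)\le\mathrm E\,\mathcal N_\pm$, this completes the proof. ∎

### 4.4 Proof of Theorem 2

Let $\kappa=(a-1)/5$ and $d=M^{-\kappa}$. For $D\in\{1,M^{\kappa/2}\}$, let $S_D$ be $\sqrt{\lambda_{max}}$ in the model with parameters $M$, $\lfloor L/D\rfloor$ and $\lfloor N/D\rfloor$. The next lemma, proved in Appendix B, compares both models with one subband variable.

**Lemma 2.** There is a random variable $S$ of the type in (G2) such that, for both values of $D$ and uniformly in $s\in[1,3]$,
$$P\big(S\le s-o(M^{-1})\big)^{\frac{1+o(1)}{dD}}-e^{-M}\le P(S_D\le s)\le P\big(S\le s+o(M^{-1})\big)^{\frac{1-o(1)}{dD}}+e^{-M}.$$

Put
$$p(x)=P\Big(S>(1+\sqrt y)\Big(1+\frac{\sqrt y\,x}{2M}\Big)\Big).$$
The model with $D=M^{\kappa/2}$ satisfies (1). Its ratio is $y+o(1/M)$, and its parameter $\ell$ is $(1+o(1))\ell/D$. Apply Theorem 1 and Lemma 2 to this model. For all $\alpha$ in a fixed neighbourhood of one, they give
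$$p(\alpha\log\ell)=d\,\ell^{1-\alpha+o(1)}=\ell^{-(\alpha-\alpha_0)+o(1)},\qquad\alpha_0=1-\frac{\kappa}{a-1/2}. \tag{23}$$

The function $h=\Phi^{-1}(1-p)$ is concave by (G2). By (23),
$$h(\alpha\log\ell)/\sqrt{\log\ell}\to\sqrt{2(\alpha-\alpha_0)} .$$
When concave functions converge to a continuously differentiable limit, their one-sided derivatives converge locally uniformly. Hence $hh'\to1$ uniformly for $\alpha$ near one. Since $h\to\infty$, Mills' ratio gives
$$-(\log p)'=(1+o(1))hh'\to1$$
almost everywhere in this range, again uniformly.

Choose $b_M$ with $p(b_M)=d$. This is possible because $h$ is continuous in this range, and (23) gives $b_M=(1+o(1))\log\ell$. Integrating the last display gives $p(b_M+t)/d\to e^{-t}$ locally uniformly in $t$. Lemma 2 with $D=1$ now gives (5), because squaring $S_1$ changes the level by only $O(M^{-2}\log^2M)$ beyond the linear term. ∎

## 5 Discussions

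The ratio of $1/M$ to the Tracy–Widom scale $(ML)^{-2/3}$ is $\ell^{2/3}$. This explains the role of $\sqrt M$ in (1). The following questions are not settled here.

(1) We have identified $b_M$ only to first order. The thresholds (6) separate $P_{fa}\to0$ from $P_{fa}\to1$, but they do not deliver a prescribed value in between.

(2) We expect (5) to hold for $1/2<a\le1$, and a similar law for $\lambda_{min}$. Lemma 2 needs $a>1$, and (G2) does not apply to the smallest singular value.

(3) Real or non-Gaussian noise, and a fixed number of receivers, are outside our assumptions.

## 6 Conclusions

Under (1), the overlap of the smoothing windows moves both extreme eigenvalues outward by the relative amount $\sqrt y\,M^{-1}\log(L/\sqrt M)$. The Wishart thresholds then fail with probability tending to one, and (6) is their sharp first-order correction. For $a>1$, the limit law of the largest eigenvalue is Gumbel.

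## Appendix A

We prove Lemma 1.

**(a)** By Tonelli's theorem we may take $c_e(\xi)=e^{-t_e|\xi|}$. The function $\varphi\mapsto\prod_ec_e(\delta\varphi_e)$ is summable and positive definite on the flow lattice $\mathbb Z^b$, so its Fourier transform is nonnegative. Now $J_{j\delta}$ is $\delta^b$ times the sum of this transform over the characters of $\mathbb Z^b/j\mathbb Z^b$. The trivial character gives $J_\delta$, so $J_\delta\le J_{j\delta}$. Finally $J_\delta\ge J_{\delta/j}\to J_0$. For $J'$, delete the loops first.

For the other two parts, take $V$ labelled vertices, each with three cyclically ordered half-edges. A sum over cubic maps equals $(3^VV!)^{-1}$ times the sum over connected pairings of these half-edges. By Stirling's formula,
$$\frac{(2/3)^{V/2}(3V/e)^{3V/2}}{3^VV!}=(2V/e)^{V/2}e^{o(V)}. \tag{24}$$
Write $c$ for the common value of the $c_e$.

**(b)** By (a) we may assume $\delta\in[\delta_0,2\delta_0]$. On a circle of length $1/\delta$, let $Z$ be the real centered Gaussian field with covariance $C(x)=\delta\sum c(\xi)e^{2\pi\mathrm i\xi x}$, summed over $\xi\in\delta\mathbb Z$ with $|\xi|\le\Xi$. All bounds below are uniform in $\Xi$. Put
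$$\mathcal Q=\int\big(Z^3-3(C(0)-1)Z\big)\,dx .$$
Wick's formula writes $\mathrm E\mathcal Q^V$ as a sum of nonnegative terms over pairings, in which every loop has weight one. As $\Xi\to\infty$, the term of a connected pairing increases to $J'_\delta/\delta$. So it suffices to bound $\mathrm E\mathcal Q^V$. We use Borell's isoperimetric argument for Gaussian polynomials.

Since $c\in L^{3/2}$, Young's inequality gives $\mathrm E\mathcal Q^2\le K$. View $\mathcal Q$ as a cubic polynomial in a standard Gaussian vector. Its gradient and Hessian have mean square Euclidean norms at most $6\,\mathrm E\mathcal Q^2$. Hence all three are bounded by a constant on a set of measure at least $1/2$. By Taylor's formula and (G1),
$$P\big(|\mathcal Q|>\sigma_*t^3+K(1+t^2)\big)\le e^{-t^2/2}. \tag{25}$$
Here $\sigma_*$ is the supremum of $\int h^3$ over real $h$ with $\delta\sum|\hat h(\xi)|^2/c(\xi)\le1$, where $\hat h(\xi)=\int he^{-2\pi\mathrm i\xi x}dx$. It follows that $\|\mathcal Q\|_{L^V}\le(\sigma_*+o(1))(3V/e)^{3/2}$ as $V\to\infty$.

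It remains to bound $\sigma_*$. First let $\eta=0$, and put $A=\delta\sum_{\xi>0}|\hat h|^2$ and $B=\delta\sum_{\xi>0}\xi|\hat h|^2$. Then $A+B\le1/2$. In the Fourier expansion of $\int h^3$, the terms containing frequency zero total at most $3\sqrt\delta$. By the Cauchy–Schwarz inequality, the others total
$$6\,\mathrm{Re}\ \delta^2\sum_{\xi,\xi'>0}\hat h(\xi)\hat h(\xi')\overline{\hat h(\xi+\xi')}\le6A\sqrt B\le\sqrt{2/3}.$$
For $\eta>0$, split $\hat h$ in proportion to the two terms of $c$. The first part is admissible for $\eta=0$. By the Hausdorff–Young and Hölder inequalities, the two parts have $L^3$ norms $O(1)$ and $O(\sqrt\eta)$. So $\sigma_*\le\sqrt{2/3}+O(\sqrt{\delta_0}+\sqrt\eta)$, and (24) proves (b).

**(c)** Now let $Z$ be the stationary Gaussian process on $\mathbb R$ with covariance
$$C(x)=\int_{t_0}^{1/t_0}\frac{2te^{-t}}{t^2+4\pi^2x^2}\,dt,$$
whose Fourier transform is $c$. Let $I=[-1/t_0,1/t_0]$. Give a pairing $\pi$ the weight
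$$\mathcal W(\pi)=\int_{I^V}\prod_{\text{edges }vv'}C(x_v-x_{v'})\,dx .$$
For a connected pairing, Fourier inversion expresses $J_0$ as the integral of the same product over $\mathbb R^{V-1}$ with one vertex fixed. Thus $J_0\ge\mathcal W(\pi)/|I|$. Also $\sum_\pi\mathcal W(\pi)=\mathrm E(\int_IZ^3)^V$.

*The total weight.* Let $Q(x)=2/(1+4\pi^2x^2)$. Then $\hat Q(\xi)=e^{-|\xi|}$ and $\widehat{Q^2}=(1+|\xi|)\hat Q$, which is the equation of the Benjamin–Ono solitary wave. Let $\zeta$ be $\int Q^2Z$ divided by its standard deviation, and put $h(x)=\mathrm E\,\zeta Z(x)\ge0$. Then
$$\mathrm E\Big(\int_IZ^3\,\Big|\,\zeta\Big)=\zeta^3\int_Ih^3+3\zeta\int_Ih\,(C(0)-h^2),$$
and both integrals on the right are nonnegative. Jensen's inequality gives
$$\sum_\pi\mathcal W(\pi)\ge(3V-1)!!\,\Big(\int_Ih^3\Big)^V.$$
As $t_0\to0$, the variance of $\int Q^2Z$ tends to $\int Q^3=3/2$, and $C*Q^2$ increases to $Q$. So $\int_Ih^3\to\sqrt{2/3}$. By (24), it remains to show that pairings with one face carry a fraction $e^{-o(V)}$ of the total weight. Such pairings are automatically connected.

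*Most pairings have few faces.* A *switch* replaces two pairs $(e_1e_2)(e_3e_4)$ by $(e_1e_3)(e_2e_4)$. Since $C$ lies between two positive constants on $I-I$, a switch changes $\mathcal W$ by a factor at most $K$. Draw $\pi$ with probability proportional to $\mathcal W$. Given at most $V/2$ of its pairs, a free half-edge then has any prescribed partner with probability at most $K/V$.

Follow the face of a given half-edge for $j=\lfloor V^{1/3}\rfloor$ steps. Except with probability $Kj^2/V$, every step reaches a new vertex, and then the face is longer than $j$. So the expected number of faces is at most $Kj^2+3V/j\le KV^{2/3}$. At least half of the weight therefore lies on pairings with at most $KV^{2/3}$ faces.

*Merging the faces.* The faces are the cycles of $\sigma\pi$, where $\sigma$ is now the rotation at the vertices. Comparing signs of permutations shows that their number is odd when $V\equiv2\pmod4$. A switch multiplies $\sigma\pi$ by $(e_1e_4)(e_2e_3)$. Suppose there are at least three faces.

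If some pair $(e_1e_2)$ meets two faces, take $e_3$ in a third face and let $e_4$ be its partner. Exchanging $e_1$ and $e_2$ if necessary, we may assume that $e_4$ is not in the face of $e_1$. Both transpositions then merge cycles, and the number of faces drops by two.

If no pair meets two faces, each face is a whole component. Switch an edge lying on a cycle of one component with an edge of another. This leaves the number of faces unchanged and creates a connected component with two faces, so the previous case applies.

Hence $KV^{2/3}$ switches lead to a pairing with one face. The loss of weight and the number of preimages are both at most $(KV^2)^{KV^{2/3}}=e^{o(V)}$. ∎

## Appendix B

We prove Lemma 2. Represent the noise as $x(t)=\int_0^1e^{2\pi\mathrm itf}dW(f)$, where $W$ is a standard Brownian motion in $\mathbb C^M$. Identify $[0,1)$ with a circle. For a model with $L'=\lfloor L/D\rfloor$ lags and $N'=\lfloor N/D\rfloor$ columns,
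$$\|\mathbf Y\|=\sup\Big|\int_0^1U_2\,U_1^\dagger\,dW\Big|. \tag{26}$$
Here $U_1$ and $U_2$ are trigonometric polynomials of $L^2$ norm one, with values in $\mathbb C^M$ and $\mathbb C$, and with $L'$ and $N'$ consecutive frequencies respectively. By stationarity we may center both frequency sets at zero, to within $1/2$.

**The subband variable.** Let $\epsilon_0=M^{-K_0}$, where $K_0$ is a large constant. For an interval $J$ and $B>0$, let $\mathcal U(J,B)$ consist of the functions on $\mathbb R$ with $L^2$ norm at most one and spectrum in $[-B/2,B/2]$ such that
$$|U(f)|+B^{-1}|U'(f)|\le\epsilon_0\sqrt B\,\big(1+\mathrm{dist}(f,J)/|J|\big)^{-2},\qquad f\notin J.$$
The band limit gives $|U|+B^{-1}|U'|\le K\sqrt B$ everywhere. Define
$$\mathcal S(J;B_1,B_2)=\sup\Big\{\Big|\int_JU_2\,U_1^\dagger\,dW\Big|:\ U_i\in\mathcal U(J,B_i)\Big\}.$$
The integrals are defined pathwise by integration by parts. So $\mathcal S$ is a finite seminorm of the increments of $W$ on $J$, and the supremum may be taken over a countable set. Brownian scaling shows that $\mathcal S(J;cB_1,cB_2)$ has the law of $\sqrt c\,\mathcal S(cJ;B_1,B_2)$. We set
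$$S=N^{-1/2}\mathcal S([0,d];L,N),\qquad \delta=M^{-1-\kappa},\qquad c_\pm=(1\pm\delta)/D .$$
For every arc $J$ of length $d/c_\pm$, the variable $\mathcal S_\pm(J):=\mathcal S(J;c_\pm L,c_\pm N)$ has the law of $\sqrt{c_\pm N}\,S$. Moreover $\sqrt{c_\pm N/N'}=1+o(1/M)$.

Outside an event of probability at most $e^{-M}$, we have $\max|W|\le M$. An integral against $dW$ over an arc is then at most $KM$ times the $C^1$ norm of its integrand. On this event, the additive and relative errors below are at most $\epsilon_0M^{K_1}$, with $K_1$ independent of $K_0$. We choose $K_0$ so that they are $O(M^{-10})$.

**Upper bound on the probability.** Periodize $U_1\in\mathcal U(J,c_-L)$ and $U_2\in\mathcal U(J,c_-N)$. By Poisson summation, the results have frequencies allowed in (26). Up to the errors just described, they agree in $C^1$ with $U_i$ on $J$ and vanish off $J$. Hence
$$\mathcal S_-(J)\le(1+O(M^{-10}))\|\mathbf Y\|+O(M^{-10}).$$
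Apply this to $\lfloor c_-/d\rfloor$ disjoint arcs. Their variables are independent, which gives the right inequality of the lemma.

**Lower bound on the probability.** Cover the circle by $(1+o(1))/(dD)$ equally spaced arcs $J_j$ of length $d/c_+$, with consecutive overlaps at least $M^{-\kappa}dD$. Choose real smooth functions $\eta_j$ supported in $J_j$, with $\sum_j\eta_j^2=1$ on the circle and with $r$-th derivatives $O((M^{-\kappa}dD)^{-r})$.

View $\eta_j$ as a function on $\mathbb R$. Multiply its Fourier transform by a rescaled smooth cutoff, supported in $[-\delta L/(2D),\delta L/(2D)]$ and equal to one on the middle half, and call the result $\tilde\eta_j$. Since
$$(\delta L/D)\,M^{-\kappa}dD=M^{2\kappa+o(1)},$$
integration by parts shows that $\tilde\eta_j-\eta_j$ and its derivative are $O(M^{-r}(1+f^2)^{-1})$ for every $r$.

Take $U_1,U_2$ from (26) and put $U_{ij}=\tilde\eta_jU_i$. After division by $\|U_{ij}\|+\epsilon_0$, these functions belong to $\mathcal U(J_j,c_+L)$ and $\mathcal U(J_j,c_+N)$ respectively. Up to the same errors,
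$$\sum_j\|U_{ij}\|^2=1,\qquad\int_0^1U_2U_1^\dagger dW=\sum_j\int_{J_j}U_{2j}U_{1j}^\dagger dW .$$
The Cauchy–Schwarz inequality gives
$$\|\mathbf Y\|\le(1+O(M^{-10}))\max_j\mathcal S_+(J_j)+O(M^{-10}).$$
The events $\{\mathcal S_+(J_j)\le s\}$ are symmetric and convex. So (G3) gives the left inequality of the lemma. ∎
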